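# A Short Proof of the Approximation Guarantees for Fair Influence Maximization under Maximin Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Influence Maximization (FIM) under the maximin constraint asks for $k$ seeds that maximize the expected influenced fraction of the worst-off of $m$ groups. Rui et al. [2025] build a greedy seed list for each group and merge the lists by Uniform Selection (AGM-US) or Greedy Selection (AGM-GS). Their main result gives AGM-US a ratio of $\frac{\lfloor k/m\rfloor}{k}(1-1/e-\varepsilon)$ on every network, and AGM-GS a ratio of $1-1/e-\varepsilon$ when the groups are disconnected. We give a short, self-contained proof of both ratios. The first follows by averaging. The second follows from one invariant: until AGM-GS reaches the target value, it selects only from a fixed set of $k$ nodes that attains the target. We also supply a tie rule and a sample size that justify two steps of the original proof, and show that the second ratio can fail without them.

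## 1 Introduction

Influence maximization (IM) is the task of choosing a few nodes of a network from which a cascade will spread as widely as possible [Kempe et al., 2003]. A large total spread can leave some groups almost untouched. The maximin form of FIM guards against this by scoring a seed set on the group it serves least.

Tsang et al. [2019] showed that the maximin objective is not submodular and treated it by multiobjective optimization. Udwani [2018] and Spaeh and Miyauchi [2025] obtained ratios near $1-1/e$ when the budget is large compared with the number of groups. Rui et al. [2025] proposed a scalable two-step framework. Its first step, Inner-group Maximization (IGM), runs IMM [Tang et al., 2015] for each group. Its second step, Across-group Maximization (AGM), merges the resulting lists.

To our knowledge, theirs is the only earlier analysis of this framework. It proves a submodularity lemma, invokes IMM, and handles AGM-US by summing ordered marginal gains. For AGM-GS, it compares the final seed counts with those of an optimum in two cases. That comparison tracks three groups: the worst-off under the output, the worst-off under the optimum, and one that received too many seeds.

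In this paper, we replace the comparison by a containment argument. The comparison set comes from Rui et al. The underlying principle, that serving the worst-off solves separable max-min allocation, is classical [Jacobsen, 1971; Porteus and Yormark, 1972]. Our contributions are as follows.

- We prove the AGM-GS ratio with one invariant and no case analysis, and the AGM-US ratio with one chain of inequalities. Both constants are unchanged.
- We prove the required property of IGM directly from a Chernoff bound, using neither the submodularity lemma nor the IMM theorem.
- We make two premises of the original proof explicit: ties favor worse-off groups, and every prefix of a list is near-optimal for its own length. Section 3.3 shows why both need attention.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph on $n$ nodes, partitioned into $m$ nonempty groups $V_c$, $c\in\mathcal C$. We write $\rho=0$ if no edge joins different groups. Fix a budget $1\le k\le n$ and parameters $0<\varepsilon<1-1/e$ and $0<\delta<1$. Put $\alpha=1-1/e-\varepsilon$.

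### 2.1 Live-edge Graph

A diffusion is described by a random subgraph $\mathcal L$ of $G$. A seed set activates the nodes it can reach in $\mathcal L$, including the seeds themselves. We allow any distribution of $\mathcal L$, which covers the Independent Cascade and triggering models [Kempe et al., 2003].

### 2.2 Influence Spread

The utility $u_c(S)$ is the expected fraction of $V_c$ activated by $S$. A *reverse reachable (RR) set* $R_c$ consists of the nodes that can reach, in $\mathcal L$, an independent uniformly random node of $V_c$ [Borgs et al., 2014]. By definition,

$$u_c(S)=\Pr[S\cap R_c\ne\varnothing].$$

In particular, $u_c$ is monotone. Let $\mathrm{opt}_c(r)$ be the maximum of $u_c(T)$ over all $r$-sets $T\subseteq V$. If a $k$-set meets $R_c$, then a uniformly random $r$-subset of it does so with probability at least $r/k$. Hence

$$\mathrm{opt}_c(r)\ \ge\ \frac rk\,\mathrm{opt}_c(k)\qquad(0\le r\le k).\tag{1}$$

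### 2.3 Maximin Constraint

**Definition 1 (Maximin Objective).** The value of a seed set $S$ is $\Phi(S)=\min_{c\in\mathcal C}u_c(S)$. A group attaining the minimum is *worst-off*. We write $S^*$ for a $k$-set of largest value.

## 3 Method

We first show that IGM produces lists with near-optimal prefixes. The analysis of AGM is then deterministic.

### 3.1 Inner-group Maximization (IGM)

For each group $c$, IGM draws $\theta_c$ independent copies of $R_c$. Let $\hat u_c(S)$ be the fraction of these samples that meet $S$. IGM builds a list $S^c$ of $k$ distinct nodes, each time appending a node that increases $\hat u_c$ the most. Let $S^c_r$ be the set of its first $r$ entries. We need the *prefix guarantee*

$$u_c(S^c_r)\ \ge\ \alpha\,\mathrm{opt}_c(r)\qquad\text{for all }c\in\mathcal C,\ 0\le r\le k.\tag{P}$$

Rui et al. use this inequality in both of their proofs and attribute it to IMM. Lists with such a guarantee were constructed by Cohen et al. [2014] and Banerjee et al. [2019]. We prove it by combining the greedy argument of Nemhauser et al. [1978] with a union bound as in Tang et al. [2014].

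**Fact 1 (Chernoff bound; see Tang et al. [2014], Lemma 1).** If $X$ is the average of $\theta$ independent Bernoulli variables of mean $p$, then $\Pr[|X-p|\ge x]\le 2\exp\!\big(-\theta x^2/(2p+x)\big)$ for every $x>0$.

**Lemma 1.** *Let $\lambda=\alpha/(\alpha+\varepsilon/2)$, and fix sample sizes*

$$\theta_c\ \ge\ \frac{12\,k\ln(3mn/\delta)}{\varepsilon^2\,\mathrm{opt}_c(k)}.$$

*With probability at least $1-\delta$, (P) holds in the stronger form*

$$u_c(S^c_r)\ \ge\ \lambda\,\hat u_c(S^c_r)\ \ge\ \alpha\,\mathrm{opt}_c(r)\qquad\text{for all }c\in\mathcal C,\ 0\le r\le k.\tag{2}$$

*Proof.* For a set $T$ of size $r\in\{1,\dots,k\}$, Fact 1 and (1) show that

$$|\hat u_c(T)-u_c(T)|\ \le\ \tfrac\varepsilon2\,\mathrm{opt}_c(r)\tag{3}$$

fails with probability at most $2\exp(-\theta_c\varepsilon^2\mathrm{opt}_c(r)/12)\le 2\big(\frac{\delta}{3mn}\big)^r$. There are at most $n^r$ such sets, so the total failure probability is at most $2m\sum_{r\ge1}\big(\frac{\delta}{3m}\big)^r\le\delta$. Assume that (3) holds for all $c$ and $T$.

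The claim is trivial for $r=0$. For $r\ge1$, let $T$ attain $\mathrm{opt}_c(r)$ and put $D_i=\hat u_c(T)-\hat u_c(S^c_i)$. At least a fraction $D_i$ of the samples meet $T$ and miss $S^c_i$, so some node of $T$ would gain at least $D_i/r$. The greedy choice gains no less. Thus $D_{i+1}\le(1-1/r)D_i$, and

$$\hat u_c(S^c_r)\ \ge\ (1-1/e)\,\hat u_c(T)\ \ge\ (\alpha+\tfrac\varepsilon2)\,\mathrm{opt}_c(r).$$

This is the right inequality of (2). It also bounds the error in (3) by $(1-\lambda)\hat u_c(S^c_r)$, which gives the left inequality. ∎

For $\delta$ inverse polynomial in $n$, the required sample size is $O\big(k\log n/(\varepsilon^2\mathrm{opt}_c(k))\big)$, the usual bound for one run of IMM. The unknown $\mathrm{opt}_c(k)$ may be replaced by any lower bound fixed before sampling. One can use $\min\{1,k/|V_c|\}$, or estimate a bound from separate samples and add the failure probability of that estimate [Chen, 2018].

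### 3.2 Across-group Maximization (AGM)

The two theorems below hold for any lists satisfying (P). For the lists of Lemma 1, they therefore hold with probability at least $1-\delta$.

#### Uniform Selection

Column $i$ is the set of $i$-th entries of the $m$ lists.

> **Algorithm 1: AGM-US**
> 1. Start with $S=\varnothing$ and add columns $1,2,\dots$ in order, for as long as $|S|$ stays at most $k$.
> 2. Fill any remaining places from the next column, each time adding a new node $s$ that maximizes $\Phi(S\cup\{s\})$.

**Theorem 1.** *Under (P), the output $S$ of AGM-US satisfies*

$$\Phi(S)\ \ge\ \Big(\frac1m-\xi\Big)(1-1/e-\varepsilon)\,\Phi(S^*),\qquad \xi=\frac{k\bmod m}{km}.$$

*Proof.* The first $q=\lfloor k/m\rfloor$ columns fit in the budget, and $q/k=1/m-\xi$. By (P) and (1), every group $c$ has

$$u_c(S)\ \ge\ u_c(S^c_q)\ \ge\ \alpha\,\frac qk\,\mathrm{opt}_c(k)\ \ge\ \alpha\,\frac qk\,\Phi(S^*).\qquad∎$$

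If the lists overlap so that more columns fit, the same line holds with $q$ equal to the number of completed columns.

#### Greedy Selection

The *candidate* of a group is the first node of its list that is not yet in $S$, if there is one.

> **Algorithm 2: AGM-GS**
> 1. Start with $S=\varnothing$.
> 2. Repeat $k$ times: add a candidate $s$ that maximizes $\Phi(S\cup\{s\})$, breaking ties in favor of a group with the smallest $u_c(S)$.

When $\rho=0$, a seed affects only its own group, so IGM can list the nodes of $V_c$ before all others. Like Rui et al., we then take $S^c\subseteq V_c$. The list ends early if $|V_c|<k$.

**Theorem 2.** *If $\rho=0$, then under (P) the output $S$ of AGM-GS satisfies*

$$\Phi(S)\ \ge\ (1-1/e-\varepsilon)\,\Phi(S^*).$$

*Proof.* Put $\tau=\alpha\,\Phi(S^*)$. Let $B_c$ be the prefix of $S^c$ of length $|S^*\cap V_c|$, so that $B=\bigcup_cB_c$ has $k$ nodes. By (P),

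$$u_c(B_c)\ \ge\ \alpha\,u_c(S^*\cap V_c)\ =\ \alpha\,u_c(S^*)\ \ge\ \tau.\tag{4}$$

While $\Phi(S)<\tau$, every worst-off group $c$ has $B_c\not\subseteq S$ by (4), so it has a candidate in $B$. Only these candidates can raise $\Phi$, and they win ties. Hence the next seed lies in $B$. If the output still had $\Phi(S)<\tau$, then by monotonicity this would apply to all $k$ seeds. That would give $S=B$, contradicting (4). ∎

The proof also covers the implementation in which Algorithm 2 uses the stored estimates $\hat u_c$, or equivalently $\lambda\hat u_c$, in place of $u_c$. The scores $\lambda\hat u_c(S)$ are monotone, depend only on $S\cap V_c$, and are at least $\tau$ on $B_c$ by (2). The argument used nothing else, so the output has $\lambda\hat u_c(S)\ge\tau$ for every $c$. Since $S\cap V_c$ is a prefix of $S^c$, (2) then gives $u_c(S)\ge\tau$.

### 3.3 Discussion on Ties and Sample Size

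Rui et al. leave ties unspecified and choose $\theta_c$ for the single budget $k$. One family of networks shows that both choices need adjusting. Take three disconnected groups, each made of $t$ disjoint out-stars with $t$ nodes apiece, and let every edge be live.

**Ties.** Let $t=k=4$, so that $\Phi(S^*)=1/4$. As long as two groups have no seed, every candidate gives $\Phi(S\cup\{s\})=0$. With arbitrary tie-breaking, all four seeds may go to the first group, and then $\Phi(S)=0$. So Theorem 2 is false without a tie rule. The original proof needs one in its second case, where it asserts that the worst-off group ends at least as high as an over-served group stood before its last seed.

**Sample size.** Let $k=t^2$ with $t\ge3$, so that $\Phi(S^*)=1$, and take the default parameters $\varepsilon=0.1$ and $\ell=1$ of Rui et al. Since $\binom{|V_c|}{k}=1$, their formula gives $\theta_c=O(\log t)$. The first $\theta_c$ entries of a list cover all its samples, after which IGM may list the remaining nodes star by star. Some group receives at most $t^2/3$ seeds, and these reach at most $t^2/3+(\theta_c+1)t$ nodes. For large $t$, this gives $\Phi(S)\le1/3+o(1)<\alpha$, however AGM-GS breaks ties. So that formula does not ensure (P), whereas Lemma 1 does.

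## 4 Conclusion

This paper gives a short proof of both approximation ratios of Rui et al. for FIM under the maximin constraint. Each ratio is attained by a union of list prefixes with at most $k$ nodes. AGM-US selects such a union outright. On disconnected groups, AGM-GS cannot leave such a union before it reaches the target value. The proofs apply to every live-edge model, with exact or sampled evaluation of the objective.
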